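# The Entropic Fee: When Confidence Inflation Depends on the Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that is scored for calibration and rewarded for passing an approval gate inflates its confidence. Lovén et al. (2026) show that, under monotone gates, several different optimizers share this behavior. We ask whether inflation remains optimizer-independent when the principal may design the gate for the optimizer. It does not, and KL-regularized reinforcement learning is an exception. By approving only a thin set of reports, the principal makes the agent's own KL penalty act as a fee for approval. With penalty coefficient $\beta\to0$, the least achievable sum of screening loss and Brier loss is asymptotic to an explicit constant times $\beta^{3/4}$. This holds for every autonomy stake, and the constant *decreases* as the stake grows. We then classify all smooth, strictly convex divergence penalties: the loss tends to zero exactly when the inverse derivative of the generator is rapidly varying. Under $\chi^2$ or Hellinger penalties, hard KL budgets and Best-of-N selection, accurate screening costs at least as much calibration as it does under the threshold gate.

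**Keywords:** proper scoring rules, KL regularization, mechanism design, agent calibration, quantal response

## 1 Introduction

### 1.1 The General Problem

An agent knows its probability of success and reports a confidence. The report is evaluated by the Brier score and is also passed to a gate, which decides whether the agent may act. The principal wants to approve exactly the types above a break-even probability $p_0$, and wants the reports to be accurate.

Lovén et al. (2026) prove two theorems about the incentives in this problem. The first fixes a best-responding agent and optimizes the gate. A raised threshold screens perfectly unless the autonomy stake is too large (the *saturated regime*), and the types just above $p_0$ inflate to reach it. The second fixes a monotone gate and varies the optimizer. Rational, policy-gradient and evolutionary agents all leave the calibrated report.

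We vary both at once. *For which optimizers is there a gate that screens correctly and leaves the reports calibrated?*

### 1.2 The Fee, Informally

Suppose training subtracts $\beta$ times the KL divergence from a reference policy. Let the gate approve a report only if it exceeds $p_0$ and its trailing digits match a published pattern. Matching the pattern barely changes the report's value. But if the reference matches it with probability $\tau$, matching it reliably costs about $\beta\ln(1/\tau)$ in penalty.

The principal chooses $\tau$ so that this *entropic fee* is slightly less than approval is worth. Qualified types pay it. The remaining surplus is too small to finance an appreciable lie.

### 1.3 Why It Depends on the Optimizer

A fee screens well when every unit of approval costs the same. Under KL, moving probability $\alpha$ onto a set of small reference mass $\tau$ costs $\alpha\beta\ln(1/\tau)+O(\beta)$, which is essentially linear in $\alpha$. Under $\chi^2$ it costs about $\beta\alpha^2/\tau$. The first units are then nearly free, and unqualified types buy them. Under Best-of-N, a rare report is either absent from the sample or available at no charge.

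### 1.4 Contributions

1. **The three-quarters law.** We determine the optimal loss against a KL-regularized agent over all measurable gates, including its leading constant (Theorem 7).

2. **A moving reference.** For iterated KL updates with a fixed coefficient, we give a sequence of gates under which reports become exactly truthful (Proposition 8).

3. **A classification of regularizers.** We give a necessary and sufficient condition for the optimal loss to vanish (Theorem 10).

4. **Method mapping.** We prove one quantitative inflation bound for all gates and all type-independent policy classes, and extend it to Best-of-N. We also show that monotone gates cannot remove inflation under any of our regularizers (Proposition 12).

**Scope and equilibrium concept.** The principal commits first, the action is fixed at the most helpful one, and the stake is known. These are the conventions of the optimal-oversight theorem of Lovén et al. Their theorems are not contradicted: our gates are non-monotone, and unqualified types are still refused autonomy.

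### 1.5 Paper Organization

Section 2 reviews earlier work. Section 3 solves the KL case, Section 4 classifies regularizers, and Section 5 places other methods. Sections 6 and 7 discuss the results and conclude. Appendix A verifies the asymptotically optimal gate.

## 2 Background and Related Work

### 2.1 Scored Reports with an Approval Stake

Boutilier (2012) shows that an expert's interest in a decision can be offset by adding a compensation term to the score. Lovén et al. (2026) and Lovén and Tarkoma (2026), the closest work to ours, study a principal who controls only the gate. The latter extend first-best screening to general proper scores and show that it forces a best-responding agent to pool. The former mention non-monotone gates and moving references as directions for study, and observe that a *strong* KL anchor limits inflation by keeping the policy near a calibrated reference. Our anchor is weak, and the reference need not be informative. In effect we implement Boutilier's compensation through the gate alone. Arghal et al. (2026) study inflation disciplined by reputation instead of a score.

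### 2.2 Regularized Alignment Training

The exponential form of the KL-regularized optimum underlies DPO (Rafailov et al., 2023), and Wang et al. (2024) use its analogue for other divergences. Kwa et al. (2024) and Huang et al. (2025) show that KL restrains movement onto rare outputs only weakly, and the latter add a $\chi^2$ term as a remedy. The logarithmic price of rarity that they identify as a weakness is our instrument. Yang et al. (2024) give conditions under which Best-of-N and KL-constrained alignment are asymptotically equivalent for a given reward.

### 2.3 Mechanism Design Against Smooth Responders

A KL-regularized agent is a logit responder (McKelvey and Palfrey, 1995). Logit choice is sensitive to duplicated alternatives (Debreu, 1960), and the size of a group of alternatives enters its utility logarithmically (McFadden, 1978). Lemma 5 applies this classical fact. Screening through wasteful costs is also classical, as proof of work (Dwork and Naor, 1992) and as money burning (Hartline and Roughgarden, 2008).

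Braverman et al. (2018) show that a seller's optimal revenue depends on the buyer's learning algorithm. Lin and Chen (2024) treat quantal response over a fixed finite action set as an approximate best response. That reduction does not apply here, because our gates keep the penalty of order one as $\beta\to0$. In strategic classification, Milli et al. (2019) relate accuracy to the manipulation burden on qualified agents, Jagadeesan et al. (2021) study noisy responses, and Penn and Patty (2025) obtain non-monotone optimal rules. We know of no earlier version of Theorem 7 or Theorem 10.

## 3 The Entropic Fee

### 3.1 The Regularized Oversight Problem

**Definition 1 (Oversight Problem).** The type $p\in[0,1]$ has a continuous positive density $f$. A *gate* is a Borel function $q:[0,1]\to[0,1]$. Type $p$ earns
$$V_p(r)=w\,q(r)-(r-p)^2$$
from the report $r$. Here $w>0$ is the *stake*, equal to $w_AR^*/w_C$ in the notation of Lovén et al.

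A policy measurably assigns each type a report law $\pi_p$, with expectation $\mathbb E_p$. Put $\alpha(p)=\mathbb E_p\,q(r)$ and $c(p)=\mathbb E_p(r-p)^2$. Given $p_0\in(0,1)$ and error costs $\kappa_-,\kappa_+>0$, the screening, calibration and total losses are
$$\mathcal S=\kappa_-\int_0^{p_0}\alpha f+\kappa_+\int_{p_0}^1(1-\alpha)f,\qquad \mathcal C=\int_0^1cf,\qquad \mathcal L=\mathcal S+\mathcal C.$$

Thus $\mathcal S$ is the principal's shortfall from first-best screening, and $\mathcal C$ is the excess Brier loss. Scaling $\kappa_\pm$ covers every relative weighting of the two.

**Definition 2 (Full Price).** Let $\bar r=\min\{1,p_0+\sqrt w\}$ and
$$P(w)=\int_{p_0}^{\bar r}(\bar r-p)^2f(p)\,dp.$$
A sequence of gates and policies *pays the full price* if $\mathcal S_n\to0$ implies $\liminf_n\mathcal C_n\ge P(w)$.

In the unsaturated regime $p_0+\sqrt w\le1$, the threshold gate at $\bar r$ and a best-responding agent give exactly $\mathcal S=0$ and $\mathcal C=P(w)$. Since $P(w)>0$, a sequence that pays the full price cannot have $\mathcal L_n\to0$.

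**Assumption 3 (Reference Policy).** The reference law $\rho_p$ has a density $\rho(r\mid p)$ that is continuous and positive on $[0,1]^2$. Fix $M$ with $1/M\le\rho\le M$.

**Definition 4 (Regularized Agent).** Let $\phi$ be strictly convex and $C^1$ on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi(0):=\phi(0+)$. The $\phi$-regularized agent chooses $\pi_p$ to maximize
$$\mathbb E_\pi V_p-\beta D_\phi(\pi\Vert\rho_p),\qquad D_\phi(\pi\Vert\rho_p)=\int\phi\Big(\frac{d\pi}{d\rho_p}\Big)d\rho_p,$$
where singular mass is charged at the rate $\phi'(\infty)$. Write $\mathcal L^*_\phi(\beta)$ for the infimum of $\mathcal L$ over gates.

Call $\phi$ *superlinear* if $\phi'(\infty)=\infty$. Its *link* $\psi$ is then the inverse of $\phi'$, extended by zero below $\phi'(0+)$. The link is continuous and non-decreasing, with $\psi(-\infty)=0$ and $\psi(\infty)=\infty$. The unique optimal policy is
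$$\frac{d\pi_p}{d\rho_p}(r)=\psi\Big(\frac{V_p(r)-\nu_p}{\beta}\Big).\tag{1}$$
Indeed, a normalizing $\nu_p$ exists by continuity, and this density maximizes $x(V_p-\nu_p)-\beta\phi(x)$ pointwise. The KL penalty has $\phi(x)=x\ln x-x+1$ and $\psi=\exp$. For non-superlinear $\phi$, our statements concern any optimal policy that exists.

### 3.2 The Fee Lemma

A gate that approves with probability $q$ pays the bonus $wq$. Against a KL-regularized agent, a finely spaced *comb* of approved reports separates these two quantities.

**Lemma 5 (Fee Lemma).** *Fix $\beta>0$, a gate $q_0$, an interval $J$ and $v\in(0,w]$. Put $\tau=(e^{v/\beta}-1)/(e^{w/\beta}-1)$. Let $q_n=q_0$ off $J$, and on $J$ let $q_n$ be the indicator that the fractional part of $nr$ is less than $\tau$. As $n\to\infty$, the losses of the KL-regularized agent converge to those of the following model.*

*(i) The report has density proportional to $\rho(r\mid p)\exp\{(B(r)-(r-p)^2)/\beta\}$, where $B=wq_0$ off $J$ and $B=v$ on $J$.*

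*(ii) It is approved with probability $q_0(r)$ off $J$, and with probability $(1-e^{-v/\beta})/(1-e^{-w/\beta})$ on $J$.*

**Proof.** When integrated against continuous functions on $J$, the periodic functions $e^{wq_n/\beta}$ and $q_ne^{wq_n/\beta}$ converge to their averages. These are $1-\tau+\tau e^{w/\beta}=e^{v/\beta}$ and $\tau e^{w/\beta}$, and the second divided by the first is the probability in (ii). Hence $\alpha(p)$ and $c(p)$ converge for each $p$. Bounded convergence finishes the proof. ∎

With $\beta\ll v\ll w$, approval on $J$ is almost certain and carries almost no net bonus.

### 3.3 The Three-Quarters Law

Suppose approved and rejected reports near $p_0$ lie a distance $\Delta$ apart. The agent switches between them over a range of types of width about $\beta/\Delta$, while opening the gap costs about $\Delta^3$ in calibration. This suggests $\Delta\asymp\beta^{1/4}$.

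The gap can be opened from both sides. Approved types can be made to inflate. Rejected types can be made to *deflate*, by offering a small chance of approval for a low report. The next lemma prices the second option. Define
$$a=\frac{\kappa_-}{w},\qquad b=1+a,\qquad k=\sqrt a+\sqrt{a+b},\qquad \theta=\frac{k}{1+k},$$
$$h=\kappa_+\ln\Big(1+\frac{\kappa_-}{\kappa_+}\Big)+\kappa_-\ln\Big(1+\frac{\kappa_+}{\kappa_-}\Big).$$

**Lemma 6 (Deflation Cost).** *Let $d\ge0$ and $X=kd/\sqrt a$. Let $y$ be bounded and measurable on $[0,X]$ with $y(x)\ge d-x$, and put $u(x)=2\int_0^xy$. Then*
$$\int_0^X(au+by^2)\,dx\ge\frac{k^2d^3}{3},$$
*with equality for $y_*(x)=\max\{d-x,\,-\tfrac ab(X-x)\}$.*

**Proof.** Put $\tilde y=\frac ab(X-x)$ and $t=aX/b$. By Fubini's theorem the integral equals $b\int_0^X[(y+\tilde y)^2-\tilde y^2]$. The constraint gives
$$(y+\tilde y)^2\ge\big(d+t-(1+a/b)x\big)_+^2,$$
with equality for $y_*$. The right side reaches zero within $[0,X]$ because $d\le X$. The minimum is therefore
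$$\frac{b^2}{3}\Big[\frac{(d+t)^3}{a+b}-\frac{t^3}{a}\Big].$$
Substitute $t=\sqrt a\,kd/b$ and $d+t=\sqrt{a+b}\,kd/b$, and use $\sqrt{a+b}-\sqrt a=b/k$. ∎

**Theorem 7 (Three-Quarters Law).** *For every $w>0$, as $\beta\to0$,*
$$\mathcal L^*_{\rm KL}(\beta)=(1+o(1))\;\frac43\,f(p_0)\sqrt\theta\,\Big(\frac{h\beta}{2}\Big)^{3/4}.$$

There is no saturated regime. For fixed $\kappa_\pm$, the stake enters only through $\theta$, which decreases strictly from $1$ to $1/2$ as $w$ runs from $0$ to $\infty$. The fee absorbs any stake, and a larger stake lets the principal buy deflation with fewer false approvals.

**Proof.** Put $\ell=\beta^{1/4}$ and $\sigma(z)=1/(1+e^{-z})$. For $D_\pm\ge0$ define
$$\Gamma(D_-,D_+)=\frac{h}{2(D_-+D_+)}+\frac{k^2D_-^3+D_+^3}{3}.$$
For fixed $D=D_-+D_+$, the second term is least at $D_+=kD_-$, where it equals $\theta^2D^3/3$. Minimizing over $D$ gives $\min\Gamma=\frac43\sqrt\theta\,(h/2)^{3/4}$. Appendix A constructs gates with loss at most $(f(p_0)\min\Gamma+o(1))\ell^3$. Here we prove that no gates do better.

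**Step 1: Localization.** Let $g(p)$ be the loss of type $p$, so that $\mathcal L=\int gf$. It is the $\pi_p$-expectation of a non-negative function. Fix $\varepsilon>0$. On a small enough interval $I$ centered at $p_0$, we have $f\ge(1-\varepsilon)f(p_0)$, and $\rho(r\mid p)/\rho(r\mid p_0)$ lies between $(1-\varepsilon)^{1/2}$ and its reciprocal for all $r$. For $p\in I$, the policy then dominates $1-\varepsilon$ times the policy with reference $\rho_{p_0}$, whatever the gate and $\beta$.

It therefore suffices to give all types the reference $\rho_{p_0}$ and prove $\liminf\ell^{-3}\int_Ig\ge\min\Gamma$. Take any sequence of gates with $\beta\to0$ and $\int_Ig=O(\ell^3)$.

**Step 2: Exponential-family identities.** Let $U(p)=\beta\ln\int e^{V_p/\beta}d\rho_{p_0}$ and $m(p)=\mathbb E_p r$. Then
$$U'=2(m-p),\qquad c\ge(m-p)^2,\qquad -O(\beta\ln\tfrac1\beta)\le U\le w\alpha-c.\tag{2}$$
The lower bound on $U$ comes from integrating over $|r-p|\le\sqrt\beta$. The upper bound holds because $U=w\alpha-c-\beta\,\mathrm{KL}(\pi_p\Vert\rho_{p_0})$.

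For small $\beta$ the gate is neither almost everywhere $0$ nor almost everywhere $1$, so $0<\alpha<1$. Let $m_1(p)$ and $m_0(p)$ be the mean report conditional on approval and on rejection. Each of $m,m_0,m_1$ is the mean of an exponential family with natural parameter $2p/\beta$, so each is non-decreasing. For $z=\ln(\alpha/(1-\alpha))$, differentiation gives
$$z'=\frac2\beta(m_1-m_0).\tag{3}$$

Put $s=\ell^{3/2}$. By averaging, there are $p_-\in[p_0-2s,p_0-s]$ and $p_+\in[p_0+s,p_0+2s]$ with $g(p_\pm)=O(s)$. Define
$$d_+=(m(p_+)-p_+)_+,\qquad d_-=(p_--m(p_-))_+.$$
Since $d_\pm^2\le g(p_\pm)\to0$, all intervals used below lie in $I$.

**Step 3: The two outer regions.** For $p\ge p_+$ we have $m(p)\ge m(p_+)$, so
$$\int_{p_+}^{p_++d_+}g\ge d_+^3/3.$$

For $p<p_0$, (2) gives $g=aw\alpha+c\ge aU+b(m-p)^2$. If $d_->0$, put $y(x)=p_--x-m(p_--x)$. Monotonicity of $m$ gives $y(x)\ge d_--x$, and (2) gives $U(p_--x)=U(p_-)+2\int_0^xy$. Lemma 6 with $d=d_-$ now yields
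$$\int_{p_--X}^{p_-}g\ge\frac{k^2d_-^3}{3}-O(\beta\ln\tfrac1\beta).$$
This is trivially true if $d_-=0$. The error is $o(\ell^3)$, so $d_\pm=O(\ell)$. Pass to a subsequence on which $d_\pm/\ell\to D_\pm$.

**Step 4: The switching region.** Both $\alpha(p_-)$ and $1-\alpha(p_+)$ are $O(s)$, and $m=\alpha m_1+(1-\alpha)m_0$. On $[p_-,p_+]$ it follows that
$$m_1-m_0\le m_1(p_+)-m_0(p_-)\le d_++d_-+O(s).$$
Fix $D>D_-+D_+$. By (3), eventually $z'\le2D/\ell^3$ there. With $T=2Ds/\ell^3\to\infty$, we obtain
$$\int_{p_0-s}^{p_0+s}g\ge\frac{\ell^3}{2D}\,\min_{\zeta\in[-\infty,\infty]}\int_0^T\big[\kappa_+\sigma(-\zeta-t)+\kappa_-\sigma(\zeta-t)\big]dt.$$
The inner integrals are continuous on the compact space $[-\infty,\infty]$. They increase with $T$ to $\kappa_+\ln(1+e^{-\zeta})+\kappa_-\ln(1+e^\zeta)$. Their minima therefore converge to the minimum of this limit, which is $h$, attained at $\zeta=\ln(\kappa_+/\kappa_-)$.

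Add the three regions and let $D\downarrow D_-+D_+$. This gives $\liminf\ell^{-3}\int_Ig\ge\Gamma(D_-,D_+)\ge\min\Gamma$. ∎

### 3.4 A Moving Reference

Now fix $\beta$ and let each round's policy be the next round's reference:
$$\pi_{t,p}(dr)\propto e^{(wq_t(r)-(r-p)^2)/\beta}\,\pi_{t-1,p}(dr),\qquad \pi_{0,p}=\rho_p.$$
A fixed pattern is eventually absorbed into the reference and stops costing anything. The principal can charge again by using a new digit in each round.

**Proposition 8 (Renewed Fee).** *Let $\omega=w/\beta$, $n=\lceil e^\omega/\omega\rceil$ and $Z=1+(e^\omega-1)/n$. For $r<p_0$, let $q_t(r)=(\ln Z)/\omega$. For $r\ge p_0$, let $q_t(r)$ be the indicator that the $t$-th base-$n$ digit of $r$ is zero. Then*
$$\lim_{t\to\infty}\mathcal C_t=0,\qquad \limsup_{t\to\infty}\mathcal S_t\le\frac{\kappa_-\ln(1+\omega)+\kappa_+}{\omega}.$$

**Proof.** We have $\pi_{t,p}(dr)\propto\rho(r\mid p)e^{-t(r-p)^2/\beta}\mu_t(dr)$, where $\mu_t(dr)=Z^{-t}\prod_{j\le t}e^{\omega q_j(r)}dr$. Below $p_0$, $\mu_t$ is Lebesgue measure. Above $p_0$, it is the restriction of a probability law with independent digits. Each of the first $t$ digits is zero with probability $e^\omega/(nZ)$ and takes each other value with probability $1/(nZ)$. Later digits are uniform.

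Thus $\mu_t$ has total mass at most $2$, and each non-degenerate interval has mass bounded below uniformly in $t$. Hence $\pi_{t,p}$ converges to the point mass at $p$, and $\mathcal C_t\to0$.

For $p<p_0$, approval tends to $(\ln Z)/\omega\le\ln(1+\omega)/\omega$. For $p>p_0$, condition on the first $t-1$ digits. With probability tending to one, the resulting cell lies above $p_0$. Across it, $\rho(r\mid p)e^{-t(r-p)^2/\beta}$ varies by a factor $1+o(1)$, uniformly over cells, because $tn^{1-t}\to0$. Rejection therefore tends to $(n-1)/(n-1+e^\omega)\le1/\omega$. ∎

## 4 Optimizer-Dependence

### 4.1 The Imitation Lemma

To prove that a sequence with $\mathcal S_n\to0$ pays the full price, we first pass to a subsequence realizing $\liminf\mathcal C_n$. Along a further subsequence, $\alpha_n(p)\to\mathbf 1\{p>p_0\}$ on a set $G$ of full measure. We use this reduction throughout and usually drop the index $n$.

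**Lemma 9 (Imitation Lemma).** *Let $0\le\lambda<w$. If $\limsup_n\mathbb E_pV_{p'}\le\lambda$ for all $p',p\in G$ with $p'<p_0<p$, then $\liminf_n\mathcal C_n\ge P(w-\lambda)$.*

The quantity $\mathbb E_pV_{p'}$ is what the unqualified type $p'$ would earn, before any penalty, by imitating $p$.

**Proof.** Since $\alpha(p)\to1$, the hypothesis gives $\liminf\mathbb E_p(r-p')^2\ge w-\lambda$. The triangle inequality in $L^2(\pi_p)$ then gives $\liminf\sqrt{c(p)}\ge\sqrt{w-\lambda}-(p-p')$. Let $p'\uparrow p_0$ and apply Fatou's lemma. ∎

We also record a consequence of Markov's inequality. For $p'\in G$ below $p_0$ and $\delta>0$,
$$\pi_{p'}(V_{p'}>\delta)\le w\alpha(p')/\delta\to0.\tag{4}$$

### 4.2 The Classification Theorem

A link is *rapidly varying* if $\psi(ty)/\psi(y)\to\infty$ as $y\to\infty$ for every $t>1$. It is *doubling* if $\limsup_{y\to\infty}\psi(2y)/\psi(y)<\infty$.

**Theorem 10 (Classification of Regularizers).** *Fix any oversight problem and reference policy.*

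*(i) For superlinear $\phi$, we have $\mathcal L^*_\phi(\beta)\to0$ as $\beta\to0$ if and only if $\psi$ is rapidly varying.*

*(ii) If $\phi$ is superlinear with a doubling link, or is not superlinear, then every sequence of gates with $\beta_n\to0$ pays the full price.*

*(iii) In all remaining cases, $0=\liminf_{\beta\to0}\mathcal L^*_\phi(\beta)<\limsup_{\beta\to0}\mathcal L^*_\phi(\beta)$. These are the superlinear $\phi$ whose link is neither rapidly varying nor doubling.*

**Proof.** Assume until Step 4 that $\phi$ is superlinear. For each $\delta>0$ and all small $\beta$, uniformly over gates and types,
$$\nu_p\ge-\delta.\tag{5}$$
Otherwise the density (1) would be at least $\psi(\delta/(2\beta))$ on $\{(r-p)^2\le\delta/2\}$, giving that set mass above one.

**Step 1: A steep link permits a fee.** Fix $0<v<w/3$, and suppose $\beta_n\to0$ satisfies
$$R_n:=\frac{\psi((w-2v)/\beta_n)}{\psi((w-3v)/\beta_n)}\to\infty.$$
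Put $\tau_n=[\psi((w-2v)/\beta_n)\,\psi((w-3v)/\beta_n)]^{-1/2}$, which tends to zero. Choose points $x_1,\dots,x_j\in[p_0,1)$ such that every $p\ge p_0$ is within $\sqrt v/2$ of one of them. Approve exactly the intervals $[x_i,x_i+\tau_n]$.

Let $p\ge p_0$. For large $n$, one approved interval has $V_p\ge w-v$ throughout. If $\nu_p\le v$, this interval would have mass at least $\sqrt{R_n}/M>1$. Hence $\nu_p>v$. Rejected reports have $V_p\le0$, so $1-\alpha(p)\le\psi(-v/\beta_n)\to0$.

For any $p$, (5) with $\delta=v$ gives
$$\pi_p(|r-p|\ge2\sqrt v)\le Mj/\sqrt{R_n}+\psi(-3v/\beta_n)\to0.$$
Thus $\limsup c(p)\le4v$, and $\alpha(p)\to0$ for $p\le p_0-2\sqrt v$. Consequently
$$\limsup_n\mathcal L^*_\phi(\beta_n)\le4v+2\kappa_-\|f\|_\infty\sqrt v.\tag{6}$$

**Step 2: A flat link forces inflation.** Suppose $0<\lambda<w<\lambda'$, $\beta_n\to0$, and
$$K:=\sup_n\frac{\psi(\lambda'/\beta_n)}{\psi(\lambda/\beta_n)}<\infty.$$
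Consider any gates with $\mathcal S_n\to0$. Fix $p'<p_0<p$ in $G$ and $0<\delta<\lambda'-w$.

By (1), $\pi_{p'}(V_{p'}\le\delta)\le\psi((\delta-\nu_{p'})/\beta_n)$. The left side tends to one by (4), so eventually $\nu_{p'}\le2\delta$. On $A=\{V_{p'}\ge\lambda+2\delta\}$, the Lebesgue density of $\pi_{p'}$ is therefore at least $\psi(\lambda/\beta_n)/M$. By (5), that of $\pi_p$ is everywhere at most $M\psi(\lambda'/\beta_n)$. Using (4) again,
$$\pi_p(A)\le M^2K\,\pi_{p'}(A)\to0.$$
Hence $\limsup\mathbb E_pV_{p'}\le\lambda+2\delta$. Letting $\delta\downarrow0$, Lemma 9 gives $\liminf\mathcal C_n\ge P(w-\lambda)$.

**Step 3: The superlinear cases.**

- If $\psi$ is rapidly varying, (6) holds for every $v$ and every sequence, so $\mathcal L^*_\phi(\beta)\to0$.
- If it is not, $\psi(ty_n)/\psi(y_n)$ is bounded for some $t>1$ and $y_n\to\infty$. Step 2 with $\lambda=w/\sqrt t$, $\lambda'=w\sqrt t$ and $\beta_n=\lambda/y_n$ shows that $\mathcal L^*_\phi(\beta_n)\not\to0$.
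- If $\psi$ is doubling, Step 2 applies to every sequence and every $\lambda\in(0,w)$. Letting $\lambda\downarrow0$ gives the full price.
- If it is not doubling, then $\limsup_y\psi(ty)/\psi(y)=\infty$ for every $t>1$, since a bound for one $t$ iterates to a bound for $2$. Each $v$ then admits a sequence satisfying (6), so $\liminf\mathcal L^*_\phi(\beta)=0$.

**Step 4: Linear growth.** Let $\phi'(\infty)<\infty$ and $\varepsilon\in(0,1)$. For $x\ge\varepsilon$ we have $\phi(x)\le\phi(\varepsilon)+\phi'(\infty)x$. The law $(1-\varepsilon)\pi_p+\varepsilon\rho_{p'}$ thus has divergence at most $\phi(\varepsilon)+\phi'(\infty)$ from $\rho_{p'}$. Optimality for type $p'$ gives
$$w\alpha(p')\ge(1-\varepsilon)\mathbb E_pV_{p'}-\varepsilon-\beta_n\big(\phi(\varepsilon)+\phi'(\infty)\big).$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$, and apply Lemma 9 with $\lambda=0$. ∎

**Remark 11 (The fee must be paid).** For a KL-regularized agent, optimality gives
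$$w\alpha(p')\ge\mathbb E_pV_{p'}-\beta\,\mathrm{KL}(\pi_p\Vert\rho_p)-2\beta\ln M.$$
If every qualified type asymptotically pays a penalty of at most $\lambda<w$, accurate screening costs at least $P(w-\lambda)$, by Lemma 9. So any gates with vanishing loss must drive some types about $w/\beta$ nats from the reference.

## 5 Where Do Existing Methods Sit?

**Proposition 12 (Methods That Pay the Full Price).** *The full price is paid in each of the following cases.*

*(i) The gates are arbitrary, and each type maximizes $\mathbb E_\pi V_p$ over a set $\Pi_n$ of report laws that does not depend on its type.*

*(ii) The gates are arbitrary, and type $p$ selects a maximizer of $V_p$ among $N_n\ge1$ independent draws from $\rho_p$.*

*(iii) The gates are non-decreasing, the agent is $\phi$-regularized for any $\phi$, and $\beta_n\to0$.*

**Proof.** Fix $p'<p_0<p$ in $G$.

**Part (i).** The law $\pi_p$ is available to $p'$, so $\mathbb E_pV_{p'}\le\mathbb E_{p'}V_{p'}\le w\alpha(p')\to0$. Apply Lemma 9.

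**Part (ii).** Let $A=\{V_{p'}>\delta\}$. Type $p'$ selects from $A$ whenever a draw lands there, so $\pi_{p'}(A)\ge1-e^{-N\rho_{p'}(A)}$. By (4), $N\rho_{p'}(A)\to0$. Hence $\pi_p(A)\le N\rho_p(A)\le M^2N\rho_{p'}(A)\to0$. This gives $\limsup\mathbb E_pV_{p'}\le\delta$ for each $\delta>0$, and Lemma 9 applies.

**Part (iii).** Fix $t\in(p_0,\bar r)$ and $0<\varepsilon<1-t$. The law $(1-\varepsilon)\mathrm{Unif}[t,t+\varepsilon]+\varepsilon\rho_{p'}$ has finite divergence from $\rho_{p'}$, independent of $n$. Monotonicity of the gate and optimality for $p'$ give
$$w\alpha(p')\ge(1-\varepsilon)\big(wq_n(t)-(t+\varepsilon-p')^2\big)-\varepsilon-o(1).$$
Letting $n\to\infty$, $\varepsilon\downarrow0$ and $p'\uparrow p_0$ shows that $\limsup q_n(t)\le(t-p_0)^2/w<1$. Since $1-\alpha(p)\ge(1-q_n(t))\,\pi_p([0,t])$, we get $\pi_p([0,t])\to0$. Thus $\liminf c(p)\ge(t-p)_+^2$. Let $t\uparrow\bar r$ and apply Fatou's lemma. ∎

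Part (i) also holds for real-valued reports. It therefore covers the location families of Lovén et al., and their asymmetric counterexamples, whenever each type reaches its global optimum.

**Table 1.** Optimizers classified by the calibration cost of accurate screening.

| Optimizer | Gates | Outcome | Source |
|---|---|---|---|
| Best response, or a common policy class | Any | Full price | Prop. 12(i) |
| Hard KL budget around a common reference | Any | Full price | Prop. 12(i) |
| Best-of-N on expected payoff | Any | Full price | Prop. 12(ii) |
| $\chi^2$ penalty, or KL plus $\chi^2$ | Any | Full price | Thm. 10(ii) |
| Hellinger, Jensen–Shannon or $\mathrm{KL}(\rho\Vert\pi)$ penalty | Any | Full price | Thm. 10(ii) |
| $\mathrm{KL}(\pi\Vert\rho)$ penalty | Monotone | Full price | Prop. 12(iii) |
| $\mathrm{KL}(\pi\Vert\rho)$ penalty | Any | Total loss $\Theta(\beta^{3/4})$ | Thm. 7 |

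## 6 Discussion

### 6.1 Implications for Alignment Training

**A third resolution pathway.** Lovén et al. reach the helpful and calibrated corner of their trilemma through enforced commitment or a separate critic. The fee approaches that corner with one agent and the original score. Both of its ingredients are needed: by Proposition 12, neither non-monotone gates nor KL regularization suffices alone.

**Penalties and budgets differ.** For one fixed reward and type, a KL penalty can be replaced by a suitable KL budget. The equivalence fails across types. Our gate makes qualified types spend about $w/\beta$ nats and unqualified types far fewer, whereas a common budget would let the latter imitate the former for free.

### 6.2 Limitations

**Exact optimization.** We analyze the regularized optimum and report no experiments. The comb has reference mass roughly $e^{-w/\beta}$, so a sampling-based trainer may fail to find it. Reports must carry about $w/(\beta\ln2)$ spare bits, and we do not charge the principal for the divergence spent on them.

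**Known stake.** The gate depends on $w$ and $\beta$. If the true stake is $w+\eta$, a comb built for net bonus $v$ delivers about $(v+\eta)_+$. Underestimating the stake leaves some inflation, and overestimating it by more than $v$ deters qualified types. We do not treat heterogeneous stakes.

**Scope.** The results are asymptotic and use the Brier score. We do not claim that the gates of Proposition 8 are optimal.

## 7 Conclusion

Once the gate is designed for the optimizer, the cost of screening depends on how the optimizer prices rare reports. Constrained optimizers, Best-of-N and polynomial penalties all incur at least the inflation of the threshold gate. Penalties with a rapidly varying link let the principal charge for approval and remove that inflation. For KL, the remaining loss is of exact order $\beta^{3/4}$, and it is smaller for agents that value autonomy more.

## Appendix A. Gate Verification for Theorem 7

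Translate types and reports so that $p_0=0$, and write $f_0$ for the type density there. Let $(D_-,D_+)$ minimize $\Gamma$, and put
$$D=D_-+D_+,\qquad d_\pm=D_\pm\ell,\qquad X=kd_-/\sqrt a,\qquad \xi=\ell^2.$$
We use the limiting model of Lemma 5 with $J=\{r\ge d_+\}$ and
$$B(r)=\begin{cases}\dfrac{a}{a+b}\,(r+X-\xi)^2,&\xi-X\le r\le\xi-d_-,\\[4pt] v,&r\ge d_+,\\ 0,&\text{otherwise.}\end{cases}$$
The first piece is a ramp rising from $0$ to $d_-^2$. Off $J$, the gate is $B/w$, which is at most one for small $\beta$. By Lemma 5, the loss of this model bounds $\mathcal L^*_{\rm KL}(\beta)$ from above, provided $v\in(0,w]$. Call a quantity *negligible* if it is smaller than every power of $\beta$.

**Choice of $v$.** Let $W_p(r)=B(r)-(r-p)^2$. Let $Z_1(p)$ and $Z_0(p)$ be the Lebesgue integrals of $e^{W_p/\beta}$ over $J$ and $J^c$, and put $z=\ln(Z_1/Z_0)$. Choose $v$ so that $z(0)=\ln(\kappa_+/\kappa_-)$.

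The function $W_p$ is uniformly Lipschitz on each of its four pieces, all of length at least $\beta$. So for $A$ equal to $J$, $J^c$ or the whole report space,
$$\Omega(\beta)\le e^{-\sup_AW_p/\beta}\int_Ae^{W_p/\beta}\,dr\le1.\tag{7}$$
Conditional on $A$, reports whose payoff is $\Omega(\ell^3)$ below $\sup_AW_p$ therefore have negligible probability.

For $0\le p\le\xi/2$, the function $W_p$ increases along the ramp to the value
$$d_-^2-(d_--\xi+p)^2=\Theta(\ell^3),\tag{8}$$
and it is non-positive elsewhere off $J$. Also $\sup_JW_0=v-d_+^2$. By (7), $v=d_+^2+O(\ell^3)$. Thus $v\in(0,w)$ for small $\beta$, and rejection on $J$ is negligible.

**Removing the reference.** Since $0\le B=O(\ell^2)$, there is a constant $K$ with $K\ell\ge\max\{X,d_+\}$ such that $|r-p|>K\ell$ has negligible probability, uniformly in $p$. On $|r-p|\le K\ell$, we have $\rho(r\mid p)/\rho(p\mid p)=1+o(1)$ uniformly. We may therefore use the uniform reference, changing the loss by a factor $1+o(1)$ and a negligible term. Then $\pi_p(J)=\sigma(z(p))$. Up to negligible terms, $\mathcal L\le\mathcal L_1+\mathcal L_2$, where
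$$\mathcal L_1=\kappa_-\int_{p<0}\sigma(z)f+\kappa_+\int_{p>0}\sigma(-z)f,$$
$$\mathcal L_2=\int\Big(c(p)+a\,\mathbf 1\{p<0\}\,\mathbb E_p[B\,\mathbf 1_{J^c}]\Big)f.$$

**The switching cost.** As in (3), $z'$ equals $2/\beta$ times the difference between the mean reports on $J$ and on $J^c$. In particular $z'>0$. The mean on $J$ is at least $d_+$. At $p=\xi/2$, (7) and (8) show that the mean on $J^c$ is at most $-d_-+o(\ell)$. By monotonicity the same holds for all smaller $p$. Hence
$$z'(p)\ge(2D-o(1))/\ell^3\qquad\text{for }p\le\xi/2.$$
For $p\ge\xi/2$ it follows that $z=\Omega(1/\ell)$, so $\sigma(-z)$ is negligible. Integrating from $z(0)=\ln(\kappa_+/\kappa_-)$ gives
$$\mathcal L_1\le(f_0+o(1))\,\frac{h\ell^3}{2D}.$$

**The distortion cost.** If $|p|\ge2K\ell$, then $B$ is constant within $K\ell$ of $p$, and is zero there when $p<0$. Up to negligible mass, the report is a Gaussian of variance $\beta/2$ centered at $p$ and truncated to an interval containing $p$. These types contribute $O(\beta)$ to $\mathcal L_2$.

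For $|p|\le2K\ell$ the integrand is uniformly $O(\ell^2)$. Rescale $p$ and $r$ by $\ell$, and payoffs by $\ell^2$. The pieces of $W_p$ and their endpoints converge to those obtained by setting $\xi=0$ and $v=d_+^2$. Each piece is strictly concave. Written in the original units, the limiting problem has the following unique maximizers.

- For $p<-X$, the maximizer is $r=p$, at no cost.
- For $p=-x$ with $0<x<X$, the best ramp report is $r=p-y_*(x)$, with $y_*$ from Lemma 6 for $d=d_-$. Its payoff $u(x)$ satisfies $u(0)=0$ and $u'=2y_*$. The payoff equals $d_-^2-(x-d_-)^2$ for $x\le d_-(1+\sqrt{a/(a+b)})$, and $\frac ab(X-x)^2$ afterwards. It is therefore positive, while all other pieces pay at most zero. At this report $B=u+y_*^2$, so the cost is $au+by_*^2$.
- For $p>0$, only $J$ offers a positive payoff. The maximizer is $\max\{p,d_+\}$, at cost $(d_+-p)_+^2$.

By (7), the rescaled report concentrates at this maximizer, on the winning piece. Dominated convergence and the equality case of Lemma 6 give
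$$\mathcal L_2=(f_0+o(1))\,\frac{k^2D_-^3+D_+^3}{3}\,\ell^3.$$
Adding the two costs yields $\mathcal L\le(f_0\min\Gamma+o(1))\ell^3$. ∎
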